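# A Short Proof of the Converse Bound for Noisy Group Testing with Arbitrary Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scarlett and Cevher gave two lower bounds on the number of noisy group tests that an arbitrary measurement matrix requires. We give a short, self-contained proof of the more general one, their weak converse ($\mathbb P[\mathrm{error}]\not\to0$). A single pointwise inequality between sampling with and without replacement takes the place of all the total variation and continuity estimates in their argument. It also removes their remainder term whenever the number of defectives is sublinear. Two explicit examples show that their strong converse ($\mathbb P[\mathrm{error}]\to1$), and one term of their weak converse in the linear regime, are false as printed. We prove corrected forms of both.

## I. Introduction

In group testing, an unknown set $S\subset\{1,\dots,p\}$ of defective items is to be found from tests on pools of items. We take $S$ to be uniform on the subsets of size $k$, where $1\le k<p$. A pool is described by a vector $X\in\{0,1\}^p$, and its outcome $Y\in\{0,1\}$ has distribution

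$$\mathbb P[Y=y\mid S]=W(y\mid V_S),\qquad V_S:=\sum_{j\in S}X_j, \tag{1}$$

for an arbitrary channel $W$ with inputs $0,\dots,k$. The $n$ pools are the rows $X^{(1)},\dots,X^{(n)}$ of a fixed matrix $\mathbf X$, and their outcomes $\mathbf Y$ are independent given $S$. A decoder maps $\mathbf Y$ to an estimate $\hat S$, and $P_{\rm e}:=\mathbb P[\hat S\ne S]$. Since an optimal decoder can be chosen deterministic, we consider only deterministic ones. In asymptotic statements $p\to\infty$, and $k$, $n$, $W$ and $\mathbf X$ may vary with $p$.

The bounds of interest compare $\mathbf X$ with a random pool. Split a fixed set of $k$ defectives into parts $s_{\rm dif}$ and $s_{\rm eq}$ of sizes $\ell$ and $k-\ell$, and define

$$L_\ell:=\log\binom{p-k+\ell}{\ell},\qquad I_\ell(\nu):=I(X_{s_{\rm dif}};Y\mid X_{s_{\rm eq}}), \tag{2}$$

where $X$ has i.i.d. $\mathrm{Bernoulli}(\nu/k)$ entries. The weak converse of Scarlett and Cevher [1, Thm. 2] states that $P_{\rm e}\not\to0$ if, for some fixed $\eta>0$,

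$$n\le\max_{\ell=1,\dots,k}\ \min_{\nu\in[0,k]}\frac{L_\ell}{I_\ell(\nu)+\Delta_\ell}\,(1-\eta). \tag{3}$$

Here, for a universal constant $C_0$,

$$\Delta_\ell=C_0\frac{\ell(k-\ell)}p\max\Big\{1,\log\frac p{\ell(k-\ell)}\Big\},\qquad \Delta_k=0. \tag{4}$$

(The logarithm in $L_\ell$ is missing from their theorem statement, but appears in their proof.) Their strong converse [1, Thm. 1] states that, with $I^*:=\max_\nu I_k(\nu)$,

$$n\le\frac{L_k}{I^*}(1-\eta)\quad\Longrightarrow\quad P_{\rm e}\ge1-O\Big(\frac1{n(I^*)^2}\Big). \tag{5}$$

The earlier work closest to ours is as follows.

- The proof of (3) in [1] starts from Fano's inequality with a genie, as in Atia and Saligrama [2]. It then makes three total variation approximations, using two cited bounds on binomial approximation, and transfers them to the mutual information through two continuity estimates. We keep only the first step. The later exposition [3, Sec. 4.1.4] also presents that step, and refers elsewhere for the rest.
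- As reported in [1], Malyutov obtained a weak converse for $\ell=k$ [4], and one for general $\ell$ with $k$ fixed [5]. Johnson [6] derived finite-length strong converses. Cheng, Jaggi and Zhou [7] gave a converse for monotone channels in terms of hypergeometric moments.
- Dümbgen, Samworth and Wellner [8, Thm. 2] bounded the ratio of hypergeometric to binomial probabilities. For $k-1\le p/2$ their theorem implies our inequality (12), with a slightly better constant, by a case analysis of the maximal ratio. We prove (12) for every $k$ by a short induction and do not use their result.

### A. Contributions

Our main contribution is the proof of Theorem 2 in Section III, which uses only (12), the non-negativity of divergence, and Fano's inequality. It gives the converse (3) with $\Delta_\ell$ deleted whenever $k=o(p)$. For arbitrary $k$, it gives every term $\ell<k$ of (3) with $C_0=\log2$. The only remaining case is $\ell=k$ with $k\neq o(p)$. There we show that (3) is false in general, and that a remainder of $\frac{k-1}p\log2$ repairs it.

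Section II treats (5), which we show to be false even for $k=3$. We prove it with $I^*$ replaced by the capacity of $W$. This changes nothing for the noiseless, symmetric and Z-channel models.

### B. Notation

Logarithms are natural, $H_2$ is the binary entropy function, and $D(\cdot\|\cdot)$ is the KL divergence. We write $W_v:=W(\cdot\mid v)$, $|z|$ for the number of ones in a binary vector $z$, and $[x]_j:=x(x-1)\cdots(x-j+1)$ with $[x]_0=1$. We set $0^0=1$ and omit terms of probability zero from expectations. A threshold with zero denominator is $+\infty$. Throughout, $\eta\in(0,1)$ is fixed.

## II. Strong Converse for $s_{\rm eq}=\emptyset$

We begin with the corrected form of (5). Section III does not depend on it.

**Theorem 1.** *Let $W$ have capacity $C:=\max_{P_V}I(V;Y)>0$, where $P_V$ ranges over all distributions on $\{0,\dots,k\}$. For every matrix and decoder,*

$$n\le\frac{L_k}{C}(1-\eta)\quad\Longrightarrow\quad P_{\rm e}\ge1-\frac{34}{\eta^2nC^2}. \tag{6}$$

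**Remark 1.** Suppose that $W_v$ depends only on whether $v\ge\tau$, for some $\tau\in\{1,\dots,k\}$. As $\nu$ runs over $[0,k]$, the probability $\mathbb P[V_S\ge\tau]$ takes every value in $[0,1]$. Hence $C=I^*$, and (6) gives (5). The choice $\tau=1$ covers the three models named above.

**Remark 2.** In general $C$ can exceed $I^*$, and Appendix B shows that (5) can then fail. The proof in [1] uses the saddlepoint property of capacity to bound a mean by $nI^*$, but that property gives only $nC$.

*Proof of Theorem 1.* We follow Wolfowitz's argument for channel coding [9], as does [1]. Appendix A constructs a distribution $Q$ on $\{0,1\}$ such that, for all $v$ and $y$,

$$D(W_v\|Q)\le C,\qquad W_v(y)\le4Q(y). \tag{7}$$

Put $R:=W_v(Y)/Q(Y)$. Under $W_v$, the variable $\log R$ has mean at most $C$. Its second moment is $\mathbb E_Q[R\log^2R]\le\max_{0\le x\le4}x\log^2x<8$.

Let $P_s$ be the law of $\mathbf Y$ given $S=s$. By independence, $\log(P_s(\mathbf Y)/Q^n(\mathbf Y))$ has mean at most $nC$ and variance at most $8n$ under $P_s$. Split according to whether it exceeds $nC+t$, where $t>0$. Chebyshev's inequality gives

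$$P_s[\hat S=s]\le\frac{8n}{t^2}+e^{nC+t}\,Q^n[\hat S=s]. \tag{8}$$

Take $t=\eta nC/2$, so that $L_k\ge nC+2t$. The events $\{\hat S=s\}$ are disjoint, so averaging (8) over the $e^{L_k}$ sets $s$ gives

$$1-P_{\rm e}\le \frac{8n}{t^2}+e^{-t}\le\frac{32}{\eta^2nC^2}+\frac2{\eta nC}.$$

Since $\eta C\le1$, this proves (6). ∎

## III. Weak Converse for General $s_{\rm eq}$

We now state the main result.

**Theorem 2.** *Let $\delta:=(k-1)/p$, let $m_i$ be the number of items in the $i$-th pool, and put $\bar I_\ell:=\frac1n\sum_{i=1}^nI_\ell(km_i/p)$. For every channel, matrix and decoder, and every $\ell=1,\dots,k$,*

$$(1-P_{\rm e})L_\ell-H_2(P_{\rm e})\le n\min\Big\{\frac{\bar I_\ell}{1-\delta},\ \bar I_\ell+\delta\log2\Big\}. \tag{9}$$

*In particular:*

*(i) If $k=o(p)$, then $\liminf P_{\rm e}\ge\eta$ whenever*

$$n\le\max_{\ell}\min_{\nu\in[0,k]}\frac{L_\ell}{I_\ell(\nu)}(1-\eta). \tag{10}$$

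*(ii) For arbitrary $k$, we have $\liminf P_{\rm e}>0$ whenever*

$$n\le\max_{\ell}\min_{\nu\in[0,k]}\frac{L_\ell}{I_\ell(\nu)+\delta\log2}(1-\eta). \tag{11}$$

**Remark 3.** For $k=o(p)$, part (i) contains the converse (3), because $\Delta_\ell\ge0$. The gain is substantial when $\ell(k-\ell)\ge p$, where $\Delta_\ell$ is at least a constant.

For arbitrary $k$ and $\ell<k$, we have $\ell(k-\ell)\ge k-1$. Thus $\Delta_\ell\ge\delta\log2$ with $C_0=\log2$, and part (ii) contains these terms of (3).

The term $\ell=k$ of (3) fails for $k=p/2$, as Appendix C shows. The proof in [1] incurs a total variation error of $(k-1)/(p-1)$ at $\ell=k$, which $\Delta_k=0$ does not account for.

**Remark 4.** We have $\bar I_\ell=I(X_{s_{\rm dif}};Y\mid X_{s_{\rm eq}},U)$, where $U$ is uniform on $\{1,\dots,n\}$ and $X$ is i.i.d. $\mathrm{Bernoulli}(m_U/p)$ given $U$. This distribution does not depend on $\ell$. Hence (i) and (ii) also hold with $\max_\ell\min_\nu$ replaced by $\inf_{P_U,P_{X|U}}\max_\ell$, and $I_\ell(\nu)$ replaced by this conditional mutual information. The infimum is over finitely supported $U$ and conditionally i.i.d. $X$. This recovers the refinement in [1, Remark 3].

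*Proof of Theorem 2.* List the elements of $S$ in uniformly random order as $T_1,\dots,T_k$. The pattern

$$Z^{(i)}:=\big(X^{(i)}_{T_1},\dots,X^{(i)}_{T_k}\big)$$

records which defectives are in the $i$-th pool. There are three steps.

*Step 1 (Compare with Independent Sampling).* Consider a pool of $m$ items with pattern $Z$, and put $\theta:=m/p$. We claim that for every $z\in\{0,1\}^k$ with $a$ ones and $b$ zeros,

$$(1-\delta)\,\mathbb P[Z=z]\le\theta^a(1-\theta)^b=:B_\theta(z). \tag{12}$$

We have $\mathbb P[Z=z]=[m]_a[p-m]_b/[p]_k$ and $1-\delta=(p-k+1)/p$. The left side of (12) therefore equals

$$r(a,b):=\frac{[m]_a\,[p-m]_b}{p\,[p]_{a+b-1}}\ge0 .$$

We prove $r(a,b)\le\theta^a(1-\theta)^b$ for $1\le a+b\le k$ by induction on $a+b$. For $a+b=1$ it is an equality. Otherwise let $j:=a+b-2\ge0$. Since $(a-1)+(b-1)=j$, either $a-1\ge\theta j$ or $b-1\ge(1-\theta)j$. By the symmetry between ones and zeros, assume the former. Then $a\ge1$ and

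$$r(a,b)=\frac{m-(a-1)}{p-j}\,r(a-1,b)\le\frac{\theta p-\theta j}{p-j}\,r(a-1,b)=\theta\,r(a-1,b), \tag{13}$$

which completes the induction.

*Step 2 (Bound the Mutual Information).* Fix $\ell$, let $T_{\rm eq}:=(T_{\ell+1},\dots,T_k)$, and put $J:=I(S;\mathbf Y\mid T_{\rm eq})$. Write $z=(z_{\rm dif},z_{\rm eq})$, with parts of lengths $\ell$ and $k-\ell$. With $\theta_i:=m_i/p$, define

$$Q_i(\cdot\mid z_{\rm eq}):=\sum_{z_{\rm dif}}B_{\theta_i}(z_{\rm dif})\,W_{|z_{\rm dif}|+|z_{\rm eq}|},\qquad d_i(z):=D\big(W_{|z|}\,\big\|\,Q_i(\cdot\mid z_{\rm eq})\big)\ge0 .$$

Thus $Q_i$ is the law of $Y$ given $X_{s_{\rm eq}}$ for a $\mathrm{Bernoulli}(\theta_i)$ pool. By the definition of conditional mutual information,

$$\sum_zB_{\theta_i}(z)\,d_i(z)=I_\ell(k\theta_i). \tag{14}$$

The product distribution $\mathbf Q:=\prod_iQ_i(\cdot\mid Z^{(i)}_{\rm eq})$ is determined by $T_{\rm eq}$. Therefore

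$$J\le\mathbb E\big[D(P_{\mathbf Y|S}\,\|\,\mathbf Q)\big]=\sum_{i=1}^n\mathbb E\big[d_i(Z^{(i)})\big]\le\frac{n\bar I_\ell}{1-\delta}. \tag{15}$$

The first inequality is the standard auxiliary-distribution bound (e.g., [3, Lemma 4]): its two sides differ by $\mathbb E[D(P_{\mathbf Y|T_{\rm eq}}\|\mathbf Q)]\ge0$. The equality holds because both arguments of the divergence are product distributions. The last inequality follows from (12), (14) and $d_i\ge0$.

We also have $J\le H(\mathbf Y)\le n\log2$, so (15) gives

$$J=(1-\delta)J+\delta J\le n\bar I_\ell+n\delta\log2. \tag{16}$$

*Step 3 (Apply Fano's Inequality).* Given $T_{\rm eq}$, the set $S$ is uniform on $e^{L_\ell}$ possibilities. Fano's inequality gives

$$L_\ell-J=H(S\mid\mathbf Y,T_{\rm eq})\le H_2(P_{\rm e})+P_{\rm e}L_\ell. \tag{17}$$

Together with (15) and (16), this is (9).

For the two consequences, note that $\bar I_\ell\le\max_\nu I_\ell(\nu)$ and $L_\ell\ge\log(p-k+1)\ge\log2$. Under (10), some $\ell$ satisfies $n\bar I_\ell\le(1-\eta)L_\ell$. Then (9) gives

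$$1-P_{\rm e}\le\frac{1-\eta}{1-\delta}+\frac{\log2}{\log(p-k+1)},$$

and the right side tends to $1-\eta$ when $k=o(p)$. Under (11), some $\ell$ satisfies $n(\bar I_\ell+\delta\log2)\le(1-\eta)L_\ell$. Then (9) gives $P_{\rm e}+H_2(P_{\rm e})/\log2\ge\eta$, which keeps $P_{\rm e}$ away from zero. ∎

## IV. Conclusion

The weak converse needs only an upper bound on the mutual information, and that quantity is bounded by the expectation of a non-negative function of the pattern. A one-sided comparison of probabilities is therefore enough. Its cost is the factor $p/(p-k+1)$, which tends to one for every sublinear $k$. The same proof works for any finite output alphabet $\mathcal Y$, with $\delta\log|\mathcal Y|$ in place of $\delta\log2$.

Appendix B shows that the conclusion of Theorem 2(i) cannot in general be strengthened to $P_{\rm e}\to1$. It would be interesting to know which channels with $C>I^*$ still admit a strong converse at the threshold $L_k/I^*$.

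## Appendix

### A. Proof of (7)

Let $\alpha<\beta$ be the smallest and largest values of $W_v(1)$; they differ because $C>0$. By the mean value theorem, choose $q\in(\alpha,\beta)$ with

$$H_2'(q)=\frac{H_2(\beta)-H_2(\alpha)}{\beta-\alpha},$$

and let $Q:=\mathrm{Bernoulli}(q)$. The function

$$w\mapsto D(\mathrm{Bernoulli}(w)\|Q)=H_2(q)+(w-q)H_2'(q)-H_2(w)$$

is convex and takes the same value at $\alpha$ and $\beta$. That value is the mutual information obtained by mixing the two extreme inputs so that the output law is $Q$, so it is at most $C$. By convexity, $D(W_v\|Q)\le C$ for all $v$.

The second bound is a form of the classical $1/e$ bound for binary channels [10]. Since $\log$ is increasing,

$$\log\frac q{1-q}=\frac1{\beta-\alpha}\int_\alpha^\beta\log\frac t{1-t}\,dt\ge\frac1\beta\int_0^\beta\log t\,dt=\log\beta-1 .$$

Hence $q\ge\beta/(e+\beta)\ge\beta/4$. Exchanging the two outputs gives $1-q\ge(1-\alpha)/4$.

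### B. Counterexample to (5)

Let $Y=1$ if $V_S=1$, and $Y=0$ otherwise. For a $\mathrm{Bernoulli}(\nu/k)$ pool with $k\ge3$,

$$\mathbb P[Y=1]=\nu(1-\nu/k)^{k-1}\le(1-1/k)^{k-1}\le4/9 .$$

Since $Y$ is a function of the pool's pattern, $I_k(\nu)=H(Y)$. Therefore

$$I^*\le H_2(4/9)<0.992\log2, \tag{18}$$

and $I^*=H_2(4/9)$ when $k=3$.

Take $k=3$ and $p=3\cdot2^r$. Divide the items into three equal blocks, and label the items of each block by the binary strings of length $r$. For each block and each bit position, test the items of that block whose bit equals one. This uses $n=3r$ tests.

If each block contains one defective, then every test has $V_S\in\{0,1\}$, and the outcomes spell out the three labels. This event has probability

$$2^{3r}\Big/\binom p3\ge\frac{6\cdot2^{3r}}{p^3}=\frac29 .$$

Thus $P_{\rm e}\le7/9$ for every $r$. On the other hand, $L_3\ge n\log2$, so by (18) the hypothesis of (5) holds with $\eta=0.008$. Its conclusion would be $P_{\rm e}\ge1-O(1/n)$, which is false.

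### C. Counterexample to (3) for $\ell=k=p/2$

Use the same channel, take $p$ even and $k=p/2$, and test each item individually. Then $n=p$ and $P_{\rm e}=0$. However, $L_k=\log\binom p{p/2}=(1-o(1))\,n\log2$ and $\Delta_k=0$. By (18), the term $\ell=k$ makes (3) hold with $\eta=0.008$ for all large $p$, whatever the value of $C_0$.
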